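# Order-Optimal Decentralized Gradient Methods for Every Known Sensing Geometry, with Applications to In-situ Seismic Tomography

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor network of diameter $\Delta$ minimizes $\sum_i g_i(A_ix)$. The ray matrices $A_i$ are known, and each convex, 1-smooth loss $g_i$ is private. In one round, a node evaluates one gradient and communicates with its neighbors. For every network and every choice of the $A_i$, we determine the optimal worst-case error after $k\ge100\Delta\log_2(2\Delta)$ rounds up to absolute constants. It is $(L+\sigma^2)R^2/k^2$, where $L$ is the centralized smoothness constant, $R$ bounds the solution, and $\sigma$ measures how far redundancies in the data extend across the network. The upper bound allows messages of any length. The lower bound covers all randomized methods and allows images with arbitrarily many channels. As a consequence, a decay profile for the interactions between sensors guarantees a network-independent constant if and only if its second moment is finite. We also give an explicit method with image-sized messages. It is order-optimal for station-to-station surveys on a grid in which both stations hold each ray and the rays make bounded detours.**

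***Keywords*—Decentralized Computing, Acceleration, Lower Bounds, Seismic Tomography, Sensor Network**

## I. Introduction

Travel-time tomography recovers the slowness of the subsurface from the arrival times of seismic waves. Once the rays have been traced, each arrival time is a linear measurement of an image $x\in\mathbb R^n$. Zhao, Song and Ye [1] proposed to perform the inversion inside the sensor network. They sought the $O(1/k^2)$ rate of centralized accelerated descent, with $k$ counting exchanges between neighbors.

For arbitrary local objectives this goal cannot be met, because the network can multiply the number of rounds by its diameter [3]. Tomographic objectives, however, are far from arbitrary. A station senses only the rock along its own rays, and distant stations may sense little in common. We ask what decentralization costs for a *given* ray geometry on a *given* network.

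Let $\mathcal G$ be a connected undirected graph with $m\ge2$ nodes, hop distance $d(i,j)$ and diameter $\Delta$. The problem is

$$\min_x\Big\{F(x):=\sum_{i=1}^m g_i(A_ix)\Big\}.\tag{1}$$

The graph and the matrices $A_i$ are public. Each $g_i$ is convex with a 1-Lipschitz gradient, and only node $i$ can evaluate it. It contains the station's travel times, weights, missing picks and noise model. A Tikhonov term is represented by extra rows. We assume that $F$ has a minimizer $x^*$ with $\|x^*\|\le R$.

In each round, every node requests the value and gradient of its loss at one point, and then exchanges messages with its neighbors. Arithmetic is free and shared randomness is allowed. After $k$ rounds every node outputs an image.

Even the centralized $1/k^2$ lower bound needs a dimension that grows with $k$ [2]. To let the dimension grow while the geometry stays fixed, we allow $q$ *channels*: $x\in\mathbb R^{n\times q}$, and $g_i$ is a function of the matrix $A_ix$. Let $\mathrm{Err}_k$ be the infimum, over methods, of the largest value of $\mathbb EF(\text{output})-F(x^*)$ over all nodes, all $q$ and all losses.

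We prove three results.

1. For every network and geometry, $\mathrm{Err}_k\asymp(L+\sigma^2)R^2/k^2$ when $k\ge100\Delta\log_2(2\Delta)$ (Theorem 1). The constants are absolute, and $\sigma$ is defined in (2). Message length is unrestricted here.
2. For the same $k$, an explicit method with image-sized messages attains the rate $1/k^2$, with a constant given by a distance-weighted ray matrix (Theorem 2). It is order-optimal for every station-to-station survey described in Section IV-C (Theorem 4).
3. If interactions of range $r$ have strength $\delta_r$, the worst value of $L+\sigma^2$ over networks and geometries is of order $\sum_r(1+r^2)\delta_r$ (Theorem 3). On a two-dimensional torus with interactions decaying like $d^{-\alpha}$, the threshold for a network-independent constant is $\alpha=4$.

Section II reviews earlier work. Section III presents the algorithms and their analysis, Section IV evaluates three families of geometries, and Section V concludes.

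## II. Related Work

The $O(1/k^2)$ estimate stated in [1] concerns the sum of the local objectives at the nodes' separate copies of the image. We measure $F$ at a single image and do not use that estimate.

Scaman et al. [3] give matching bounds in terms of the diameter or the spectral gap. Further optimal methods appear in [4], [5]. These bounds do not exploit the geometry, and on a grid they carry a factor $\Delta^2$ in the constant of $1/k^2$. Similarity of the local Hessians reduces communication [6], [7], whereas we benefit when distant nodes have little in common. Recent work treats bandwidth limits for stochastic nonconvex problems [8] and acceleration under one common delay [9].

The closest methods exploit exact sparsity. They restrict each variable to a subnetwork [10], use overlapping subdomains [11], or assign a communication tree to each image coefficient [12]. Related decay estimates for banded matrices go back to [13]. If all interactions have range at most $r$, one can simulate the centralized method and lose a factor $r^2$ in the error. A single long ray can raise that factor to $\Delta^2$. We know of no earlier matching bounds for an arbitrary fixed geometry, and of no earlier sharp decay criterion.

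Several of our tools are borrowed. Lemma 1 follows the view of acceleration as optimistic online learning [14]. Lemma 2 turns orthogonality relations into a fixed linear method by semidefinite duality, as Drori and Taylor do on one machine [15]. The convexity of design under propagation delays is familiar in control [16]. Algorithm 2 combines an optimistic step [17], the accumulated correction of EXTRA [18] and diagonal preconditioning [19]. Lemma 4 uses Nesterov's chain [2] and the random rotations and flat regions of [20]. Bernstein's inequality is applied to banded matrices in [21].

## III. Algorithm Design

**Notation.** Let $A\ne0$ be the matrix obtained by stacking the $A_i$, and put $L=\|A\|^2$. The block of a data vector $y$ held by node $i$ is $y^{(i)}$, and $g(y)=\sum_ig_i(y^{(i)})$. Images and data carry the Frobenius norm, and operators carry the spectral norm. Put $d_+(i,j)=\max\{1,d(i,j)\}$. The query of node $i$ in round $t$ can depend on the answer received by node $j$ in round $s$ exactly when $s\le t-d_+(i,j)$.

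A *delay field* is a family of symmetric $q\times q$ matrices $N_1,\dots,N_m$ with integer eigenvalues, whose spectral projectors $\Pi_{i,t}=\mathbf 1[N_i\le t]$ satisfy

$$\Pi_{i,t}\preceq\Pi_{j,t+1}\qquad\text{for all neighbors }i,j\text{ and all }t\in\mathbb Z.$$

One may think of the range of $\Pi_{i,t}$ as the channel directions known to node $i$ at time $t$. For $q=1$, a delay field is an integer-valued 1-Lipschitz function on the graph. Define

$$\sigma=\sup\Big\{\Big\|\sum_iA_i^Ty^{(i)}N_i\Big\|:\ A^Ty=0,\ \|y\|\le1\Big\},\tag{2}$$

where the supremum runs over all $q$, all delay fields, and all $y$ with $q$ columns.

A solution of $A^Ty=0$ is a redundancy: a combination of rays whose backprojections cancel. Thus $\sigma$ measures how badly the cancellation fails when its terms are weighted by their arrival times.

Let $Q_{i,t}=\Pi_{i,t}-\Pi_{i,t-1}$. Along a shortest path we get $\Pi_{i,t}\preceq\Pi_{j,t+d(i,j)}$, and hence

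$$Q_{i,s}Q_{j,t}=0\ \text{ if }|s-t|>d(i,j),\qquad\|N_i-N_j\|\le d(i,j).\tag{3}$$

Replacing $N_i$ by $N_i-N_1$ does not change the sum in (2), so $\sigma^2\le\Delta^2L$. A real 1-Lipschitz function $\varphi$ is the average of the scalar delay fields $\lfloor\varphi+s\rfloor$ over $s\in[0,1]$. Therefore

$$\sigma\ge\Big\|\sum_i\varphi_iA_i^Ty^{(i)}\Big\|\qquad\text{whenever }A^Ty=0,\ \|y\|\le1.\tag{4}$$

### A. Proposed Algorithms and Interpretation

We separate the optimization from the communication. The communication is performed by a linear rule that does not depend on the losses.

**Definition 1.** Fix an integer $T\ge1$ and $\beta>0$. A *coupling rule* is a linear map from an image $p$ and data vectors $u_1,\dots,u_T$ to data vectors $c_1,\dots,c_T$ and an image $\hat x$. The block $c_t^{(i)}$ may depend only on $p$ and on the $u_s^{(j)}$ with $s\le t-d_+(i,j)$. The rule has *constant* $M$ if, with $u_0=0$,

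$$\begin{aligned}&\sum_{t=1}^T\langle u_t-u,c_t\rangle-\sum_{t=1}^T\langle A^Tu_t+p,x\rangle+T\langle A^Tu+p,\hat x\rangle\\&\qquad\le\beta\|x\|^2+\frac M\beta\Big(\|u\|^2+\sum_{t=1}^T\|u_t-u_{t-1}\|^2\Big)\end{aligned}\tag{5}$$

for all inputs, all data vectors $u$ and all images $x$.

A rule for one channel extends to $q$ channels by acting on each column, and (5) is preserved. Algorithm 1 assumes that rules with a common constant $M\ge L$ are available for all $T$ and $\beta$.

**Algorithm 1** Accelerated descent with a coupling rule

> Set $z_0=0$. For $s=1,\dots,S$:
>
> 1. Put $\theta=2^s$, $T=25\theta$, $\beta=2M/\theta$ and $a_0=Az_{s-1}$.
> 2. Sum $p=A^T\nabla g(a_0)$ over the network and distribute it.
> 3. For $t=1,\dots,T$, obtain $c_t$ from the rule and set
> $$a_t=\frac{c_t+\theta a_{t-1}}{1+\theta},\qquad u_t=\nabla g(a_t)-\nabla g(a_0).$$
> 4. Assemble $z_s=(T\hat x+\theta z_{s-1})/(T+\theta)$ at every node.
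>
> Output $z_S$.

If the nodes forward all the $u_t^{(j)}$, each iteration of Step 3 takes one round. Steps 2 and 4 take at most $5\Delta$ rounds together. The network therefore waits for its diameter only logarithmically often.

Lemma 2 below obtains a rule with $M=L+\sigma^2$ from a linear matrix inequality. We now describe an explicit rule that needs no forwarding.

Discard the zero columns of $A$, and assign each voxel $v$ to an owner node $o(v)$. Let $i(\rho)$ be the node holding row $\rho$, and define

$$d_{\rho v}=d(i(\rho),o(v)),\qquad\widetilde A_{\rho v}=(1+d_{\rho v})|A_{\rho v}|.$$

Choose a positive vector $\psi$ and a number $M$ with $\widetilde A^T\widetilde A\psi\le M\psi$ entrywise. The Perron vectors of the irreducible blocks of $\widetilde A^T\widetilde A$ allow $M=\|\widetilde A\|^2\ge L$. A simpler choice is $\psi=\mathbf 1$, with $M$ the largest row sum of $\widetilde A^T\widetilde A$.

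For each pair with $A_{\rho v}\ne0$, fix a shortest path $\Gamma_{\rho v}$ from $i(\rho)$ to $o(v)$, and put

$$\pi_{\rho v}=\frac{|A_{\rho v}|(\widetilde A\psi)_\rho}{M\psi_v}.$$

Every node $j$ on one of these paths stores a copy $x_v^{(j)}$ of voxel $v$. Write $\mathbf x$ for the vector of all copies. Let $(\mathbf A\mathbf x)^{(i)}=A_ix^{(i)}$, and let $(P\mathbf x)_v=x_v^{(o(v))}$ read the owners' copies. Define a Laplacian $\mathbf C$ and a positive diagonal matrix $\mathbf D$ through their quadratic forms:

$$\begin{aligned}\|\mathbf x\|_{\mathbf C}^2&=\sum_{\rho,v}\pi_{\rho v}\sum_{(j,j')\in\Gamma_{\rho v}}\big(x_v^{(j)}-x_v^{(j')}\big)^2,\\ \|\mathbf x\|_{\mathbf D}^2&=\sum_{\rho,v}\pi_{\rho v}\Big[\big(x_v^{(i(\rho))}\big)^2+\frac12\sum_{(j,j')\in\Gamma_{\rho v}}\Big(\big(x_v^{(j)}\big)^2+\big(x_v^{(j')}\big)^2\Big)\Big].\end{aligned}$$

**Algorithm 2** Coupling rule with voxel-dependent mixing

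> Set $\mathbf s_0=0$ and $\gamma_0=P^Tp$. For $t=1,\dots,T$:
> $$\mathbf x_t=-(2\beta\mathbf D)^{-1}\Big(\gamma_{t-1}+\sum_{s=1}^{t-1}\gamma_s\Big),\qquad c_t=\mathbf A\mathbf x_t,$$
> $$\mathbf s_t=\mathbf s_{t-1}+\mathbf x_t,\qquad\gamma_t=\mathbf A^Tu_t+P^Tp+\tfrac\beta2\mathbf C\mathbf s_t.$$
> Output $\hat x=P\mathbf s_T/T$.

*Remark:* In Algorithm 2, node $i$ sends only $x_t^{(i)}$ to its neighbors in round $t$. With this rule, Steps 2 and 4 of Algorithm 1 are sums of images along a breadth-first tree. Once the weights and the tree are set, a node needs only its own rays, its local weights and the scalars $M$ and $\Delta$.

### B. Convergence Analysis

We prove four lemmas and then combine them.

**Lemma 1.** *Algorithm 1 uses at most $50\cdot2^S+5\Delta S$ rounds, and $F(z_S)-F(x^*)\le MR^2/(2\cdot4^S)$.*

*Proof.* The round count is the sum of $25\cdot2^s+5\Delta$ over $s\le S$.

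Let $a^*=Ax^*$ and $G(a)=g(a)-g(a^*)-\langle\nabla g(a^*),a-a^*\rangle$. This function is convex, 1-smooth and nonnegative, so $\|\nabla G\|^2\le2G$. Since $A^T\nabla g(a^*)=0$, we have $G(Ax)=F(x)-F(x^*)$. Write $\varepsilon_s=G(Az_s)$ and $w=\nabla G(Az_s)$.

In epoch $s$, apply (5) with $x=x^*$ and $u=w-\nabla G(a_0)$. Its left side becomes

$$\sum_t\langle\nabla G(a_t),c_t-a^*\rangle-\Big\langle w,\sum_tc_t-TA\hat x\Big\rangle.\tag{6}$$

We have $c_t=a_t+\theta(a_t-a_{t-1})$. Convexity and smoothness give

$$\langle\nabla G(a_t),c_t-a^*\rangle\ge G(a_t)+\theta\Big(G(a_t)-G(a_{t-1})+\tfrac12\|u_t-u_{t-1}\|^2\Big).$$

The definition of $z_s$ gives

$$\sum_tc_t-TA\hat x=\sum_t(a_t-Az_s)+\theta(a_T-Az_s).$$

Also $G(a)-\langle w,a-Az_s\rangle\ge\varepsilon_s$ for every $a$. Hence (6) is at least

$$(T+\theta)\varepsilon_s-\theta\varepsilon_{s-1}+\frac\theta2\sum_t\|u_t-u_{t-1}\|^2.$$

On the right side of (5), $M/\beta=\theta/2$ and $\|u\|^2\le4(\varepsilon_s+\varepsilon_{s-1})$. Thus $(T-\theta)\varepsilon_s\le3\theta\varepsilon_{s-1}+2MR^2/\theta$, that is,

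$$\varepsilon_s\le\frac{\varepsilon_{s-1}}8+\frac{MR^2}{12\theta^2}.\tag{7}$$

Since $\varepsilon_0\le LR^2/2\le MR^2/2$, induction gives $4^s\varepsilon_s\le MR^2/2$. □

**Lemma 2.** *For all $T$ and $\beta$ there is a coupling rule with constant $M=L+\sigma^2$.*

*Proof.* The left side of (5) minus its right side is a quadratic form in $(p,u_1,\dots,u_T,u,x)$. Write it as $\Phi+\Psi$, where

$$\Phi=-\sum_t\langle A^Tu_t+p,x\rangle-\beta\|x\|^2-\frac M\beta\big(\|u\|^2+\zeta^2\big),\qquad\zeta^2=\sum_t\|u_t-u_{t-1}\|^2.$$

As the rule varies, $\Psi$ ranges over a linear space of quadratic forms.

Suppose that no $\Phi+\Psi$ is negative definite. Separating this affine space from the open cone of negative definite forms gives a nonzero matrix $X\succeq0$ with $\langle X,\Phi\rangle\ge0$ and $\langle X,\Psi\rangle=0$ for all $\Psi$. Factor $X=YY^T$, and split the rows of $Y$ into matrices $p,u_1,\dots,u_T,u,x$. These are not all zero, and they satisfy $\Phi\ge0$ with Frobenius inner products.

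Define the following orthogonal projectors on the channel space:

- $\Pi_0$ projects onto the span of the rows of $p$.
- $\Pi_{i,t}$, for $1\le t\le T+1$, projects onto the span of the rows of $p$ and of all $u_s^{(j)}$ with $s\le t-d_+(i,j)$.
- $\Pi_\infty$ projects onto the span of the rows of $p,u_1,\dots,u_T$.

The permitted coefficients of the rule are arbitrary. Hence the conditions $\langle X,\Psi\rangle=0$ say that

$$(u_t^{(i)}-u^{(i)})\Pi_{i,t}=0\quad(t\le T),\qquad(A^Tu+p)\Pi_\infty=0.\tag{8}$$

The rows of $u_{t-1}^{(i)}$ lie in the range of $\Pi_{i,t}$, and those of $u_t^{(i)}$ lie in the range of $\Pi_{i,t+1}$. So (8) gives

$$u_t^{(i)}=u^{(i)}\Pi_{i,t}+f_t^{(i)},\qquad f_t^{(i)}=(u_t^{(i)}-u_{t-1}^{(i)})(\Pi_{i,t+1}-\Pi_{i,t}).$$

For each $i$, the projectors $\Pi_{i,t+1}-\Pi_{i,t}$ are mutually orthogonal. By Cauchy–Schwarz,

$$\Big|\sum_t\langle f_t,Ax\rangle\Big|\le\zeta\|Ax\|\le\sqrt L\,\zeta\|x\|.$$

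Next put $y=u(\Pi_\infty-\Pi_0)$ and $N_i=(T+1)I-\sum_{t=1}^T\Pi_{i,t}$. The spectral projector $\mathbf 1[N_i\le t]$ equals $0$ for $t\le0$, equals $\Pi_{i,t}$ for $1\le t\le T$, and equals $I$ for $t>T$. By the triangle inequality for $d$, the $N_i$ form a delay field.

The second relation in (8) gives $p=-A^Tu\Pi_0$ and $A^Ty=0$. Therefore

$$\sum_{t=1}^T\Big(\sum_iA_i^Tu^{(i)}\Pi_{i,t}+p\Big)=\sum_iA_i^Ty^{(i)}\sum_{t=1}^T\Pi_{i,t}=-\sum_iA_i^Ty^{(i)}N_i,$$

which has norm at most $\sigma\|u\|$. Combining the two estimates, with $\chi^2=\|u\|^2+\zeta^2$,

$$0\le\Phi\le\sqrt M\,\chi\|x\|-\beta\|x\|^2-\frac M\beta\chi^2.$$

This forces $x=0$ and $\chi=0$. Then $u$, all the $u_t$, and $p=-A^Tu\Pi_0$ vanish, a contradiction. □

**Lemma 3.** *Algorithm 2 is a coupling rule with constant $M$.*

*Proof.* Each iteration uses one exchange between neighbors, so the dependence condition holds. The weights satisfy

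$$\sum_\rho(1+d_{\rho v})\pi_{\rho v}\le1,\qquad\sum_{v:A_{\rho v}\ne0}(1+d_{\rho v})\frac{A_{\rho v}^2}{\pi_{\rho v}}\le M.$$

Let $\bar{\mathbf x}$ consist of identical copies of the image $x$. The first inequality gives $\|\bar{\mathbf x}\|_{\mathbf D}\le\|x\|$. Apply Cauchy–Schwarz to each row with the second inequality, expanding $x_v^{(i(\rho))}-x_v^{(o(v))}$ along $\Gamma_{\rho v}$. For every $\mathbf x$ this gives

$$\|(\mathbf A-AP)\mathbf x\|^2\le M\|\mathbf x\|_{\mathbf C}^2,\qquad\frac1M\|\mathbf A\mathbf x\|^2+\frac14\|\mathbf x\|_{\mathbf C}^2\le\|\mathbf x\|_{\mathbf D}^2.\tag{9}$$

Since $\mathbf C\bar{\mathbf x}=0$, the left side of (5) equals

$$\sum_t\langle\gamma_t,\mathbf x_t-\bar{\mathbf x}\rangle-\frac\beta2\sum_t\langle\mathbf C\mathbf s_t,\mathbf x_t\rangle-\langle u,(\mathbf A-AP)\mathbf s_T\rangle.\tag{10}$$

Put $\mathbf H=(2\beta\mathbf D)^{-1}$ and $\mathbf z_t=-\mathbf H\sum_{s=1}^t\gamma_s$, so that $\mathbf x_t=\mathbf z_t+\mathbf H(\gamma_t-\gamma_{t-1})$. Telescoping $\|\mathbf z_t-\bar{\mathbf x}\|^2_{\mathbf H^{-1}}$ gives

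$$\sum_t\langle\gamma_t,\mathbf z_t-\bar{\mathbf x}\rangle\le\beta\|x\|^2-\frac12\sum_t\|\gamma_t\|_{\mathbf H}^2.$$

By Young's inequality, the first sum in (10) is therefore at most $\beta\|x\|^2+\frac12\sum_t\|\gamma_t-\gamma_{t-1}\|_{\mathbf H}^2$.

Now $\gamma_t-\gamma_{t-1}=\mathbf A^T(u_t-u_{t-1})+\frac\beta2\mathbf C\mathbf x_t$. Pairing this with an arbitrary vector and using the second part of (9) yields

$$\frac12\|\gamma_t-\gamma_{t-1}\|_{\mathbf H}^2\le\frac M{4\beta}\|u_t-u_{t-1}\|^2+\frac\beta4\|\mathbf x_t\|_{\mathbf C}^2.$$

The middle term of (10) equals $-\frac\beta4\|\mathbf s_T\|_{\mathbf C}^2-\frac\beta4\sum_t\|\mathbf x_t\|_{\mathbf C}^2$. By the first part of (9), the last term is at most $\frac M\beta\|u\|^2+\frac\beta4\|\mathbf s_T\|_{\mathbf C}^2$. Adding the three bounds proves (5). □

**Lemma 4.** *For every $k\ge1$,*

$$\mathrm{Err}_k\ge\frac{(L+\sigma^2)R^2}{192\,(k+3\Delta+1)^2}.$$

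*Proof.* Let $\nu=k+3\Delta+1$. We use indices $\tau\in\mathbb Z/4\nu\mathbb Z$, with cyclic distance $|\tau-\tau'|$. Let $Z_t$ be the set of indices within distance $\Delta+t$ of $\{0,2\nu\}$.

*Step 1: two chains.* A *chain of strength $\lambda$* consists of an image $x^\circ\in\mathbb R^{n\times q_0}$ of norm $R$, matrices $E_{i,\tau}\in\mathbb R^{q_0\times q}$, and matrices $w_{i,\tau}$ with $\sum_{i,\tau}\|w_{i,\tau}\|^2\le2\nu$. With $h=\sum_{i,\tau}A_i^Tw_{i,\tau}E_{i,\tau}^T$, we require:

- (a) $E_{i,\tau}^TE_{i,\tau}=2I$, and $E_{i,\tau}^TE_{j,\tau'}=0$ if $|\tau-\tau'|>d_+(i,j)$.
- (b) $x^\circ E_{i,\tau}=0$ if $\tau\notin Z_0$.
- (c) $hE_{i,\tau}=0$ if $\tau\in Z_k$, and $\langle h,x^\circ\rangle=\lambda R/(2\sqrt\nu)$.

Write $[\xi]$ for the row of $4\nu$ blocks that equal $\xi$ for $1\le\tau\le2\nu$ and vanish otherwise. In both constructions below, $w_{i,\tau}=0$ outside the arc $-\nu<\tau\le\nu$.

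For the first chain, take $q=1$ and $E_{i,\tau}=e_\tau-e_{\tau-1}$, where the $e_\tau$ are the standard basis vectors. Choose a unit vector $\xi$ with $A^TA\xi=L\xi$. Put $x^\circ=R[\xi]/\sqrt{2\nu}$, and $w_{i,\tau}=A_i\xi/\sqrt L$ on the arc. Then $h=\sqrt L\,\xi(e_\nu-e_{-\nu})^T$, and (a)–(c) hold with $\lambda=\sqrt{2L}$.

For the second chain, take any $y$ and $(N_i)$ admissible in (2) for which $h_0=\sum_iA_i^Ty^{(i)}N_i$ is nonzero. Let $J$ be the cyclic shift with $J_{\tau,\tau+1}=1$. Define orthogonal matrices

$$U_i=\sum_tJ^t\otimes Q_{i,t},\qquad V_i=U_iU_1^T=\sum_{|r|\le\Delta}J^r\otimes B_{i,r},$$

where $B_{i,r}=\sum_tQ_{i,t+r}Q_{1,t}$. The range of $r$ follows from (3), which also shows that $V_iV_j^T=U_iU_j^T$ has cyclic block bandwidth at most $d(i,j)$. Moreover,

$$\sum_rB_{i,r}=I,\qquad\sum_rrB_{i,r}=N_i-N_1.\tag{11}$$

Let $E_{i,\tau}^T$ be block row $\tau$ of the matrix $(I,\,-V_i)$. Then (a) holds. Put $x^\circ=([\xi],[\xi])$ with $\xi=Rh_0/(2\sqrt\nu\|h_0\|)$. If $\tau\notin Z_0$, then $[\xi]$ is constant within distance $\Delta$ of $\tau$, so (11) gives (b).

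Take $w_{i,\tau}=-y^{(i)}$ on the arc, and let $H_r=\sum_iA_i^Ty^{(i)}B_{i,r}$. By (11), $\sum_rH_r=0$ and $\sum_rrH_r=h_0$. The first half of $h$ vanishes because $A^Ty=0$. Block $\tau$ of its second half is the sum of the $H_r$ for which $\tau-r$ lies on the arc.

This block vanishes unless $\tau$ is within $\Delta$ of $\pm\nu$. Such indices are at distance at least $k+2\Delta+1$ from $\{0,2\nu\}$, whereas $E_{i,\tau'}$ with $\tau'\in Z_k$ is supported within distance $k+2\Delta$. This proves the first part of (c).

The blocks with $\nu-\Delta<\tau\le\nu+\Delta$ sum to $\sum_r(\Delta+r)H_r=h_0$. The image $x^\circ$ equals $\xi$ on these blocks and vanishes near $-\nu$. So (c) holds with $\lambda=\|h_0\|$.

*Step 2: the losses.* Fix a chain, a number $\eta>0$ and a large integer $q_1$. Let $\Omega\in\mathbb R^{q_1\times q_0}$ be uniformly distributed among matrices with orthonormal columns. For data $a$ of node $i$ with $q_1$ channels, define

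$$r_{i,\tau}(a)=(a\Omega-A_ix^\circ)E_{i,\tau}.$$

For $b\in\{0,1\}$, let $\mathcal C_i^b$ be the convex set of all $a$ such that $\|a\|\le\sqrt LR$ and $\|r_{i,\tau}(a)\|\le\eta$ for every $\tau\equiv b\pmod2$. Put

$$g_i(a)=\tfrac14\operatorname{dist}(a,\mathcal C_i^0)^2+\tfrac14\operatorname{dist}(a,\mathcal C_i^1)^2.$$

This loss is convex and 1-smooth. The image $x^\circ\Omega^T$ has norm $R$ and objective value $0$. By (a), the $E_{i,\tau}$ of one parity are mutually orthogonal, so

$$g_i(a)\ge\frac18\sum_\tau\big(\|r_{i,\tau}(a)\|-\eta\big)_+^2.\tag{12}$$

*Step 3: a truncated run.* Fix a method and condition on its random seed. In the *truncated run*, queries in round $t$ are answered after deleting from each $\mathcal C_i^b$ the constraints with $\tau\notin Z_t$.

Let $\hat a$ be the projection of node $i$'s query in round $t$ onto the truncated set of parity $b$. Consider a deleted index $\tau$ of that parity. By induction on $t$, the point $\hat a$ depends on $\Omega$ only through

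- the matrices $\Omega E_{j,\tau'}$ with $\tau'\in Z_s$ and $s\le t-d_+(i,j)$, and
- the matrices $\Omega E_{i,\tau'}$ with $\tau'\in Z_t$ and $\tau'\equiv b\pmod 2$.

In the first case $|\tau-\tau'|\ge t-s+1$, and in the second $|\tau-\tau'|\ge2$. By (a), all these matrices $E$ are orthogonal to $E_{i,\tau}$.

Condition on the restriction of $\Omega$ to the orthogonal complement of the range of $E_{i,\tau}$. This fixes $\hat a$. Each column of $\Omega E_{i,\tau}$ is then uniform on a sphere of radius $\sqrt2$ in a space of dimension at least $q_1-q_0$. Using (b) and $\|\hat a\|^2\le LR^2$, we get

$$\mathbb E\|r_{i,\tau}(\hat a)\|^2\le\frac{2qLR^2}{q_1-q_0}.$$

Apply Markov's inequality and a union bound over $(i,t,\tau)$. With probability tending to one as $q_1\to\infty$, every such projection satisfies its deleted constraints. It is then also the projection onto the full set, so all values and gradients agree. On this event the real and truncated runs coincide.

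*Step 4: the output.* An output $z$ of the truncated run depends on $\Omega$ only through the $\Omega E_{i,\tau}$ with $\tau\in Z_k$. Multiply $\Omega$ on the right by the reflection that negates the row space of $h$. This preserves the law of $\Omega$. By (c) it also preserves $z$, while it reverses the sign of $\langle h,z\Omega\rangle$.

Thus $\langle h,z\Omega\rangle\le0$ with probability at least $1/2$. In that case,

$$\frac{\lambda R}{2\sqrt\nu}\le|\langle h,z\Omega-x^\circ\rangle|=\Big|\sum_{i,\tau}\langle w_{i,\tau},r_{i,\tau}(A_iz)\rangle\Big|\le\sqrt{2\nu}\Big(\sum_{i,\tau}\|r_{i,\tau}(A_iz)\|^2\Big)^{1/2}.$$

Together with (12), this gives

$$F(z)\ge\frac18\Big(\frac{\lambda R}{\sqrt8\,\nu}-\eta\sqrt{4\nu m}\Big)_+^2.$$

The worst-case expected error is at least its average over $\Omega$. Letting $q_1\to\infty$ and then $\eta\to0$ yields $\mathrm{Err}_k\ge\lambda^2R^2/(128\nu^2)$. Finally, $\lambda^2$ can approach $\max\{2L,\sigma^2\}\ge\frac23(L+\sigma^2)$. □

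**Theorem 1.** *In the model of Section I, for every connected network, every geometry and every $k\ge100\Delta\log_2(2\Delta)$,*

$$\frac1{210}\,\frac{(L+\sigma^2)R^2}{k^2}\le\mathrm{Err}_k\le2\cdot10^4\,\frac{(L+\sigma^2)R^2}{k^2}.$$

*The upper bound is achieved by a deterministic method with unrestricted message length.*

*Proof.* The lower bound follows from Lemma 4, since $k+3\Delta+1\le1.04k$.

For the upper bound, run Algorithm 1 with the rules of Lemma 2 and $S=\lfloor\log_2(k/100)\rfloor$. Write $k=100\Delta\ell$, where $\ell\ge\log_2(2\Delta)$. Then $S\le2\ell$, so $50\cdot2^S+5\Delta S\le k$. Since $2^S\ge k/200$, Lemma 1 gives the claim. □

**Theorem 2.** *Fix any assignment of voxels to owners, and let $k\ge100\Delta\log_2(2\Delta)$. Algorithms 1 and 2 deliver to every node, within $k$ rounds, an image with error at most $2\cdot10^4\|\widetilde A\|^2R^2/k^2$. Every message has at most the size of one image.*

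*Proof.* Repeat the preceding argument with Lemma 3 and $M=\|\widetilde A\|^2$. □

*Remark:* Suppose that $F$ is $\mu$-strongly convex. Move the origin to $z_{s-1}$ before each epoch, and take $\theta=\lceil\sqrt{M/\mu}\rceil$. Then (7) holds with $R^2=2\varepsilon_{s-1}/\mu$, which gives $\varepsilon_s\le\varepsilon_{s-1}/3$. Either rule therefore reduces the error by a factor $\epsilon$ in $O\big((\Delta+\sqrt{M/\mu})\log(1/\epsilon)\big)$ rounds.

## IV. Test Geometries

The evaluations in this section are analytical. We report no numerical experiments.

### A. Unstructured Objectives

Let every $A_i$ be the scalar $1$. With $q$ channels, (1) is then the general consensus problem in $\mathbb R^q$, and $L=m$. On a path, use (4) with $\varphi_i=i-(m+1)/2$ and $y=\varphi/\|\varphi\|$. This gives $\sigma^2\ge L(m^2-1)/12$, so Theorem 1 recovers the familiar factor $\Delta^2$.

### B. Interactions That Decay with Distance

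Say that a geometry has *profile* $(\delta_r)_{r\ge0}$ if $AA^T=\sum_{r=0}^\Delta K_r$, where $\|K_r\|\le\delta_r$ and block $(i,j)$ of $K_r$ vanishes for $d(i,j)>r$. No sparsity of $A$ is assumed.

**Theorem 3.** *Let $M_\delta=\sum_{r=0}^\Delta(1+r^2/2)\delta_r$. On every network, every geometry with profile $(\delta_r)$ satisfies $L+\sigma^2\le M_\delta$. On every cycle, some geometry with this profile satisfies $L+\sigma^2\ge M_\delta/30$.*

*Consequently, a profile guarantees $\mathrm{Err}_k\le CR^2/k^2$ for $k\ge100\Delta\log_2(2\Delta)$, with one constant $C$ for all networks, if and only if $\sum_rr^2\delta_r<\infty$.*

*Proof.* Clearly $L\le\sum_r\delta_r$. Take $y$ and $(N_i)$ admissible in (2), and let $y(\omega)^{(j)}=y^{(j)}e^{\mathrm i\omega N_j}$. Define

$$f_r(\omega)=\operatorname{Re}\langle y(\omega),K_ry(\omega)\rangle=\operatorname{Re}\sum_{i,j}\operatorname{tr}\Big(y^{(i)T}(K_r)_{ij}\,y^{(j)}e^{\mathrm i\omega N_j}e^{-\mathrm i\omega N_i}\Big).$$

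By (3), $f_r$ is a trigonometric polynomial of degree at most $r$, and it is bounded by $\delta_r$. Bernstein's inequality states that $\|f'\|_\infty\le r\|f\|_\infty$ for such polynomials. Hence $|f_r''(0)|\le r^2\delta_r$. Since $A^Ty=0$,

$$\sum_rf_r(\omega)=\|A^Ty(\omega)\|^2=\omega^2\Big\|\sum_iA_i^Ty^{(i)}N_i\Big\|^2+O(|\omega|^3).$$

Therefore $\sigma^2\le\frac12\sum_rr^2\delta_r$.

On the cycle with $m\ge3$ nodes, let $J$ be the cyclic shift and put

$$K=\sum_{r=1}^\Delta\frac{\delta_r}4(2I-J^r-J^{-r}).$$

Take $A=K^{1/2}\oplus\sqrt{\delta_0}\,I$, with one row of each summand at each node. Use (4) with $y=\mathbf 1/\sqrt m$ in the first summand and $\varphi_i=\frac m{2\pi}\cos(2\pi i/m)$. The vector $\varphi$ is an eigenvector of $K$, so

$$\sigma^2\ge\frac{\varphi^TK\varphi}m=\frac{m^2}{8\pi^2}\sum_{r=1}^\Delta\delta_r\sin^2\frac{\pi r}m\ge\frac1{2\pi^2}\sum_{r=1}^\Delta r^2\delta_r.$$

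Together with $L\ge\delta_0$, this gives $L+\sigma^2\ge M_\delta/30$. The last assertion follows from Theorem 1. □

**Corollary 1.** *On the $s\times s$ torus, $s\ge3$, suppose that $\|A_iA_j^T\|\le(1+d(i,j))^{-\alpha}$ for all $i,j$, where $\alpha>2$. Up to factors depending on $\alpha$, the largest possible value of $L+\sigma^2$ is*

$$1\quad(\alpha>4),\qquad\log\Delta\quad(\alpha=4),\qquad\Delta^{4-\alpha}\quad(2<\alpha<4).$$

*Proof.* Let $K_r$ consist of the blocks of $AA^T$ at distance exactly $r$. At most $4r$ nodes lie at distance $r\ge1$ from a given node, so the Schur test gives $\|K_r\|\le4r(1+r)^{-\alpha}$. Theorem 3 bounds $L+\sigma^2$ by $O(\sum_{r=1}^\Delta r^{3-\alpha})$.

Conversely, let $AA^T$ be the Laplacian with weight $w(z)=c_\alpha(1+|z|_1)^{-\alpha}$ at each nonzero displacement $z$, where $|z_1|,|z_2|\le s/2$. Choose $c_\alpha\le1$ so that the diagonal is at most $1$ for all $s$. The same cosine test in the first coordinate gives $\sigma^2\ge\pi^{-2}\sum_zw(z)z_1^2$, which has the same order. □

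For $\alpha>4$, all pairs of stations may interact, yet the diameter affects only the start-up time. Gathering a full gradient at each accelerated step would lose a factor of order $\Delta^2\asymp m$ in the error bound.

### C. Station-to-Station Tomography

Let the network be a rectangular planar grid. Suppose that each ray $\rho$ joins two stations $d_\rho$ hops apart, as in an ambient-noise survey. Both stations hold its row $a_\rho^T\ge0$ and have their own losses. Tikhonov rows can be included as rays with $d_\rho=0$.

The rays may be curved. We assume only a detour bound $\kappa$: whenever $\rho$ crosses voxel $v$ and ends at station $i$,

$$1+d(i,o(v))\le\kappa(1+d_\rho).$$

**Theorem 4.** *For every such survey, put*

$$\Lambda=\Big\|\sum_\rho(1+d_\rho)^2a_\rho a_\rho^T\Big\|.$$

*Then $L+\sigma^2\ge\Lambda/16$ and $\|\widetilde A\|^2\le2\kappa^2\Lambda$. Hence, for $k\ge100\Delta\log_2(2\Delta)$, we have $\mathrm{Err}_k\asymp\Lambda R^2/k^2$, with constants depending only on $\kappa$. Algorithms 1 and 2 attain this order with image-sized messages.*

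*Proof.* Each of the two rows of $\widetilde A$ belonging to $\rho$ is nonnegative and entrywise at most $\kappa(1+d_\rho)a_\rho^T$. This proves the bound on $\|\widetilde A\|$.

For any unit vector $(z_\rho)$, place $z_\rho/\sqrt2$ on one copy of ray $\rho$ and $-z_\rho/\sqrt2$ on the other. The resulting unit vector $y$ satisfies $A^Ty=0$. For $c=1,2$, let $\ell_{c,\rho}$ be the difference between the $c$-th grid coordinates of the two endpoints. Apply (4) to the $c$-th coordinate function and maximize over $(z_\rho)$. This gives

$$\Big\|\sum_\rho\ell_{c,\rho}^2\,a_\rho a_\rho^T\Big\|\le2\sigma^2.$$

Now $(1+d_\rho)^2\le2+4\ell_{1,\rho}^2+4\ell_{2,\rho}^2$ and $L=2\|\sum_\rho a_\rho a_\rho^T\|$. Thus $\Lambda\le L+16\sigma^2$. Theorems 1 and 2 complete the proof. □

For these surveys, the optimal decentralized constant is obtained from the ordinary normal matrix by weighting each ray with its squared length in hops.

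## V. Conclusion

For a known sensing geometry with private smooth convex losses, decentralization replaces the constant $L$ in the accelerated rate by $L+\sigma^2$, up to absolute factors. This holds on every connected network after $O(\Delta\log(2\Delta))$ rounds. It yields a sharp second-moment criterion for a network-independent rate, and a closed formula for station-to-station surveys on grids.

Three limitations remain. The general optimal method uses unrestricted messages and linear algebra on the public geometry, and we have matched it with image-sized messages only when $\|\widetilde A\|^2=O(L+\sigma^2)$. The lower bound uses many channels and non-quadratic losses, so it does not exclude faster methods for one fixed least-squares image. Finally, we have not determined the optimal error during the start-up period.

## References

[1] L. Zhao, W.-Z. Song, and X. Ye, "Fast decentralized gradient descent method and applications to in-situ seismic tomography," *IEEE Int. Conf. Big Data*, 2015.

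[2] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[3] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704, 2017.

[4] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," arXiv:2006.11773, 2020.

[5] H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," *J. Mach. Learn. Res.*, 2024.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900, 2015.

[7] Y. Tian, G. Scutari, T. Cao, and A. Gasnikov, "Acceleration in distributed optimization under similarity," arXiv:2110.12347, 2021.

[8] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

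[9] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

[10] J. Mota, J. Xavier, P. Aguiar, and M. Püschel, "Distributed optimization with local domains: Applications in MPC and network flows," *IEEE Trans. Autom. Control*, 2015.

[11] S. Shin, V. M. Zavala, and M. Anitescu, "Decentralized schemes with overlap for solving graph-structured optimization problems," *IEEE Trans. Control Netw. Syst.*, 2020.

[12] "Coefficient-specific communication trees for consensus ADMM in decentralized imaging," arXiv:2612.24824, 2026.

[13] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, 1984.

[14] J.-K. Wang and J. Abernethy, "Acceleration through optimistic no-regret dynamics," *NeurIPS*, 2018.

[15] Y. Drori and A. B. Taylor, "Efficient first-order methods for convex minimization: A constructive approach," *Math. Program.*, 2020.

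[16] B. Bamieh and P. G. Voulgaris, "A convex characterization of distributed control problems in spatially invariant systems with communication constraints," *Syst. Control Lett.*, 2005.

[17] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," *COLT*, 2013.

[18] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, 2015.

[19] T. Pock and A. Chambolle, "Diagonal preconditioning for first order primal-dual algorithms in convex optimization," *ICCV*, 2011.

[20] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[21] K. Gröchenig and A. Klotz, "Noncommutative approximation: Inverse-closed subalgebras and off-diagonal decay of matrices," *Constr. Approx.*, 2010.
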